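# Unlocking Stochastic Finite Automata with Noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** Stochastic deterministic finite automata cannot be learned efficiently by asking for the probabilities of strings, because they can contain locks. We ask whether locks survive when the oracle reports probabilities after an edit channel. We prove that they survive deletions and substitutions, but that arbitrarily rare insertions can make exact learning possible in polynomial time. For automata whose probabilities are multiples of $1/K$, over at least three letters, we determine exactly which uniform insertion channels of rate below $1/4$ allow learning. The answer depends on the number of letters that are never inserted and on an integrality condition on the rate.

## 1 Introduction

Stochastic deterministic finite automata (SDFA) are among the simplest models of distributions over strings. Yet an oracle giving the exact probability of any string, or of any prefix, does not suffice to learn them in polynomial time. De la Higuera and Oncina [dlHO04] proved this and traced the difficulty to *locks* [Moo56, Ang81]: parts of an automaton that only one long secret string reveals.

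There are several known ways around locks. One can supply a helpful set of strings [dlHO04], allow equivalence queries [BV96, BBB+00], or settle for an approximation [KKMZ23]. One can restrict the target to permutation automata [RS93] or to generic hidden Markov models [HGKD16]. In algebraic complexity, the target is evaluated at numbers or matrices of the algorithm's choice [FS13, Ope26].

A lock depends on exact spelling, whereas in speech, handwriting and biology strings are observed with errors. So do locks survive noise? We fix an edit channel and let the learner ask for the probability of *observing* a string. From these answers alone it must recover the noiseless automaton exactly. We have not found this question in the literature.

Section 2 defines the model. In section 3 we build locks that survive deletions and substitutions. In section 4 we show that insertions can remove all locks from the $K$-SDFA of [dlHO04], whose probabilities are multiples of $1/K$. This remains possible when one letter is never inserted. Section 5 gives matching lower bounds and the classification (theorem 4). For example, take three letters, all equally likely to be inserted. Then $10$-SDFA are learnable at every rational insertion probability in $[0,1/4)$ except $0$ and $3/13$, where exponentially many queries are needed. Section 6 lists the cases left open.

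## 2 Notations and definitions

The alphabet $\Sigma$ has $\sigma\ge2$ letters. A *series* is a function $f:\Sigma^*\to\mathbb Q$. A series of finite support is also viewed as a polynomial in noncommuting letters.

A *representation* of $f$ consists of a row vector $\alpha$, square matrices $A_a$ ($a\in\Sigma$) and a column vector $\beta$ with $f(u)=\alpha A_u\beta$, where $A_u=A_{u_1}\cdots A_{u_{|u|}}$. We write $A=\sum_aA_a$. The following facts are standard [BR11].

- A representation has minimal dimension if and only if the vectors $\alpha A_u$ span all rows and the vectors $A_u\beta$ span all columns. This dimension is the rank of the matrix $(f(xy))_{x,y\in\Sigma^*}$.
- Minimal representations are unique up to change of basis. One can be obtained from any representation by passing to an invariant subspace and a quotient.
- A nonzero series with a representation of dimension $n$ is nonzero on a string of length less than $n$.

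**Definition 1.** *An* SDFA *is a deterministic automaton in which each state has a rational probability for each letter and for stopping, with sum $1$. It must stop with probability $1$. It is a* $K$-SDFA *if all these probabilities are multiples of $1/K$.*

We discard states reached with probability $0$. The distribution $p$ of an $n$-state SDFA then has a natural nonnegative representation of dimension $n$, in which $A$ has spectral radius less than $1$. The same bound on the spectral radius holds in a minimal representation of $p$.

Our noise model is that of [DM01], with a specified set of insertable letters.

**Definition 2.** *A* channel *has rational parameters $i,d\ge0$ with $t=1-i-d>0$, a nonempty set $\Gamma\subseteq\Sigma$, and a rational stochastic matrix $\tau$ indexed by $\Sigma$. At each step it does one of the following:*

- *with probability $i$, it outputs a uniform letter of $\Gamma$;*
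- *with probability $d$, it deletes the next input letter;*
- *with probability $t$, it reads the next input letter $a$ and outputs a letter drawn from $\tau(a,\cdot)$.*

*When no input remains, it halts in place of the last two actions. An* insertion channel *has $d=0$ and $\tau=I$.*

Two parameters will govern the results:
$$c=\frac{i}{t\,|\Gamma|},\qquad z=|\Sigma\setminus\Gamma|.$$
We put $c_a=c$ for $a\in\Gamma$ and $c_a=0$ otherwise. When the input is drawn from $p$, the distribution of the output is written $\tilde p$.

**Definition 3.** *A* noisy query *submits a string $u$ and receives the exact value $\tilde p(u)$. A class of* SDFA *is* learnable through a channel *if a randomised algorithm, given the channel, a bound $n$ on the number of states and $\delta>0$, uses noisy queries to return with probability at least $1-\delta$ an* SDFA *for $p$ with at most $n$ states. Its time must be polynomial in $n$, $\sigma$, $\log(1/\delta)$ and the bit sizes of the target and the channel.*

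Without noise these are the extended membership queries of [dlHO04]. The next lemma shows that a teacher who knows the target can answer them in polynomial time.

**Lemma 1.** *Let $(\alpha,A_a,\beta)$ represent $p$, with $A$ of spectral radius less than $1$. Put*
$$S_b=\sum_a\tau(a,b)A_a,\qquad G=(I-dA)^{-1},\qquad M_b=t(c_bI+S_b)G,\qquad \tilde\alpha=(1-i)\alpha G.$$
*Then $\tilde p(u)=\tilde\alpha M_u\beta$.*

*Proof.* A run producing $u_1\cdots u_k$ makes $j_0$ deletions, outputs $u_1$, makes $j_1$ deletions, and so on until it halts. Each output is an insertion or a transmission. With $E_b=t(c_bI+S_b)$, the total probability of these runs, over all inputs, is
$$(1-i)\,\alpha(dA)^{j_0}E_{u_1}(dA)^{j_1}\cdots E_{u_k}(dA)^{j_k}\beta .$$
Now sum over $j_0,\dots,j_k$. □

For an insertion channel the formula reads
$$\tilde p(u)=t^{|u|+1}\,\alpha\prod_{j=1}^{|u|}(c_{u_j}I+A_{u_j})\,\beta. \tag{1}$$
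On expansion, this is a fixed linear combination of the values of $p$ on subsequences of $u$. So (1) holds for every representation, and also for differences of distributions. It explains how noise can help: one answer may depend on exponentially many values of $p$.

## 3 About learning without insertions

A channel with deletions and substitutions also mixes exponentially many values. We show that this mixing can be made to cancel. Our lower bounds concern learners that succeed with probability at least $1/2$ on every target, and they allow queries of any length.

**Lemma 2.** *Let a target $p$ be drawn at random, each distribution being chosen with probability at most $\eta$. Suppose that a fixed function $g$ satisfies $\Pr[\tilde p(u)\ne g(u)]\le\eta$ for every $u$. Then a learner making at most $k$ queries succeeds with probability at most $(k+1)\eta$.*

*Proof.* Fix the learner's coins and answer according to $g$, for at most $k$ queries. This fixes the queries and at most one output. Success on $p$ requires that one of these answers differ from that of $\tilde p$, or that the output define $p$. □

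**Theorem 1.** *Fix $\Sigma$ and $K\ge2$. Through any channel with $i=0$, learning $n$-state* $K$-SDFA *requires $2^{\Omega(n)}$ noisy queries.*

*Proof.* On distributions of finite support, the channel acts as the algebra homomorphism $\Phi$ defined on letters by
$$\Phi(x)=d+t\sum_{y\in\Sigma}\tau(x,y)\,y.$$
Choose two letters $a,b$ and write $[x,y]=xy-yx$. Let
$$P=[a,[a,b]^2]=aabab-aabba-abaab+abbaa+baaba-babaa,$$
and obtain $Q$ by exchanging $a$ and $b$. The supports of $P$ and $Q$ are disjoint, as their strings contain three and two $a$'s respectively. Constants disappear in commutators, so $\Phi(P)$ and $\Phi(Q)$ are supported on $\Sigma^5$. In other words, all terms involving a deletion cancel.

Let $L=\sigma^5+1$. For $1\le j<k\le L$ define the *block*
$$g_{jk}=P^{j-1}QP^{L-j}-P^{k-1}QP^{L-k}.$$
Blocks are nonzero, have coefficients in $\{0,\pm1\}$, and have pairwise different supports.

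Consider a string $y_1\cdots y_L$ with each $y_h\in\Sigma^5$. If $y_j=y_k$, its coefficient in $\Phi(g_{jk})$ is $0$. Such a pair $j<k$ always exists. Now let $f$ be a product of $m$ independent uniform blocks, and put $N=5Lm$. Then $\Phi(f)$ is supported on $\Sigma^N$, and any given coefficient of $\Phi(f)$ is nonzero with probability at most
$$\eta=\Bigl(1-1\big/\tbinom L2\Bigr)^m.$$

The target $p_f$ first emits a string $x$ of $N$ independent letters, each equal to $a$ with probability $1/K$ and to $b$ otherwise. It then emits $a$ with probability $(1+f(x))/K$, or else $b$, and stops. To compute $f(x)$ it suffices to remember the position, the current group of at most five letters, the coefficient so far, and whether the factor $Q$ of the current block has occurred. This gives a $K$-SDFA with $O(N)$ states.

Let $p_0$ be the distribution obtained with $0$ in place of $f$. All strings in the support of $f$ have the same number of $a$'s, so they are emitted with the same probability $\theta>0$. Hence
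$$p_f-p_0=\frac\theta K\,f\,(a-b),\qquad \tilde p_f-\tilde p_0=\frac\theta K\,\Phi(f)\,\Phi(a-b).$$
As $\Phi(a-b)$ is supported on single letters, $\Pr[\tilde p_f(u)\neq\tilde p_0(u)]\le\eta$ for every $u$. Different sequences of blocks give different targets, each of probability $\binom L2^{-m}\le\eta$. Lemma 2 applies. □

The bound also holds if the learner may ask for $\tilde p(u\Sigma^*)$. The coefficients of $\Phi(a-b)$ sum to $0$, so such a query can separate $\tilde p_f$ from $\tilde p_0$ only if $|u|=N+1$. It is then an ordinary noisy query.

## 4 Polynomial learning with insertions

We first reduce learning to finding strings on which a series does not vanish. We then find such strings in two situations.

### 4.1 From test strings to automata

**Definition 4.** *A distribution $\mathcal T$ on strings is a* test *for $n\times n$ matrices $(M_a)$ if, for all rational vectors $x,y$ such that the series $u\mapsto xM_uy$ is nonzero,*
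$$\Pr_{u\sim\mathcal T}[xM_uy\ne0]\ge\frac1{2n}.$$

Here and below $n$ may be an upper bound on the dimension.

**Proposition 1.** *Let $\tau$ be invertible. Suppose that the learner can sample in polynomial time from a test for the matrices $M_a$ that lemma 1 associates with the target. Then it can learn the target with $O(n^4\log^2(2n/\delta)+\sigma n^2)$ noisy queries.*

*Proof.* We compute in turn a minimal representation of $\tilde p$, one of $p$, and an SDFA.

Draw two sets $X,Y$ from the test, each in $n$ batches of $\lceil2n\ln(2n/\delta)\rceil$ strings. Suppose that the vectors $\tilde\alpha M_u$ drawn so far for $X$ do not span all vectors of this form. Some column vector then annihilates the former but not all the latter. So the next batch enlarges the span, except with probability $\delta/(2n)$. The same holds for $Y$ and the vectors $M_u\beta$. With probability at least $1-\delta$, the table $(\tilde p(xy))_{x\in X,y\in Y}$ therefore has the same rank $r$ as the infinite table.

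Query the table and select an invertible $r\times r$ submatrix $H$, with rows $X_0$ and columns $Y_0$. Query also $H_a=(\tilde p(xay))_{x\in X_0,y\in Y_0}$, the row $h=(\tilde p(y))_{y\in Y_0}$ and the column $h'=(\tilde p(x))_{x\in X_0}$. As in [CP71],
$$(hH^{-1},\ H_aH^{-1},\ h')$$
is a minimal representation of $\tilde p$. Indeed, any minimal representation $(\alpha',M'_a,\beta')$ gives invertible matrices $F,F'$ with $H=FF'$, $H_a=FM'_aF'$, $h=\alpha'F'$ and $h'=F\beta'$.

To remove the noise, apply lemma 1 to a *minimal* representation $(\alpha,A_a,\beta)$ of $p$. From $\sum_bM_b=(iI+tA)G$ we get
$$G=\frac{tI+d\sum_bM_b}{t+di},\qquad S_b=\frac{M_bG^{-1}}t-c_bI,\qquad \alpha=\frac{\tilde\alpha G^{-1}}{1-i}. \tag{2}$$
The $A_a$ are recovered from the $S_b$ by inverting $\tau$. Thus a space of rows or columns that is invariant under all $M_b$ is invariant under $G$, $G^{-1}$ and all $A_a$. It follows that $(\tilde\alpha,M_b,\beta)$ is minimal too. It therefore differs from the computed representation by a change of basis. Formulas (2) commute with changes of basis, so they turn the computed representation into a minimal representation of $p$.

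Finally let $\gamma=(I-A)^{-1}\beta$, so that $p(x\Sigma^*)=\alpha A_x\gamma$. When this is positive, put $v_x=\alpha A_x/p(x\Sigma^*)$. By minimality, $v_x$ is determined by the distribution $y\mapsto p(xy)/p(x\Sigma^*)$, hence by the state of the target after $x$. So there are at most $n$ such vectors, and we take them as states. State $v$ stops with probability $v\beta$ and emits $a$ with probability $vA_a\gamma$. If the latter is positive, it moves to $vA_a/(vA_a\gamma)$. A breadth-first search from $\alpha$ builds this automaton, and its distribution is $p$.

All steps are rational linear algebra on numbers of polynomial size. The learner aborts if a required inverse does not exist or more than $n$ states appear. □

Some hypothesis on $\tau$ is needed: if $\tau$ is singular, two different distributions on one-letter strings have the same noisy image.

### 4.2 Every letter can be inserted

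When $\Gamma=\Sigma$, the noise adds a multiple of the identity to every $S_b$, which tends to make it invertible. Uniformly random strings then form a test.

For permutation matrices this is a random walk estimate of the kind used in [AKL+79, RS93]. For linear groups, the study of a subspace of extremal mass goes back to Furstenberg [Fur63], and [BB25] contains recent anti-concentration results. We need an explicit dependence on the dimension, and give a direct uncrossing proof.

**Lemma 3.** *Let $T=\sigma n^2$. Choose a length uniformly in $\{0,\dots,T-1\}$, and then a uniform string of that length. This is a test for all invertible matrices $(M_a)$ of dimension at most $n$.*

*Proof.* Let $u\mapsto xM_uy$ be nonzero. Let $V$ be the span of the vectors $xM_u$, and $r=\dim V$. Each $M_a$ acts bijectively on $V$. For a subspace $W\subseteq V$ put
$$\nu(W)=\sum_{j<T}\ \Pr_{u\in\Sigma^j}[xM_u\in W].$$
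Fix $C>\sigma/2$ and let $g(k)=kT/r+Ck(r-k)$. We claim that $\nu(W)\le g(\dim W)$ for all $W$.

Suppose not. As $\nu$ takes finitely many values, some $W$, of dimension $k$, maximises the excess $\Delta=\nu(W)-g(k)>0$. Then $W\ne V$, and $W$ contains some $xM_u$. If $WM_a^{-1}=W$ held for all $a$, we would get $x\in W$ and so $W=V$. Hence some letter moves $W$.

Let $U\ne W$ be a subspace of $V$ of dimension $k$, and write $\dim(U\cap W)=k-h$, with $h\geq 1$. Then
$$\nu(U)+\nu(W)\le\nu(U\cap W)+\nu(U+W)\le g(k-h)+g(k+h)+2\Delta=2\nu(W)-2Ch^2 .$$
So $\nu(U)\le\nu(W)-2C$, and consequently
$$\frac1\sigma\sum_a\nu(WM_a^{-1})\le\nu(W)-\frac{2C}\sigma<\nu(W)-1.$$
But the left side equals $\sum_{j=1}^{T}\Pr_{u\in\Sigma^j}[xM_u\in W]$, which is at least $\nu(W)-1$. This proves the claim.

Let $C$ tend to $\sigma/2$ and take the hyperplane $W=\{v\in V:vy=0\}$. The probability that $xM_uy\neq0$ is
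$$1-\frac{\nu(W)}T\ge\frac1r-\frac{\sigma(r-1)}{2T}\ge\frac1{2n}.\qquad\square$$

**Theorem 2.** *Consider a channel with $\Gamma=\Sigma$, invertible $\tau$ and any deletion probability. Let $K'$ be a common denominator of the entries of $\tau$.*

1. *If $KK'c\notin\mathbb Z$, then* $K$-SDFA *are learnable through the channel. In particular this holds whenever $0<c<1/(KK')$.*
2. *If $c\ge1$, then all* SDFA *are learnable through the channel.*

*Proof.* By lemma 3 and proposition 1, it suffices that every $M_b$ be invertible, that is, that $-c$ be an eigenvalue of no $S_b$. In the first case $KK'S_b$ is an integer matrix, so its rational eigenvalues are integers. In the second case $0\le S_b\le A$ entrywise, so $S_b$ has spectral radius less than $1$. □

### 4.3 One letter is never inserted

Now consider an insertion channel with $\Sigma\setminus\Gamma=\{b\}$. The matrix $M_b=tA_b$ can have any rank, so lemma 3 does not apply. A poor choice of letters between two $b$'s can erase everything the query has reached so far. We show that long runs of random lengths are rarely a poor choice.

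The tool is Skolem's $\ell$-adic method. Bounds like the next one are classical [vdP76], and we prove the form we need. We use Strassmann's theorem [Cas86]: a nonzero series $\sum_ja_jX^j$ over $\mathbb Q_\ell$ with $a_j\to0$ has at most $J$ zeros in $\mathbb Z_\ell$, where $J$ is the last index at which the valuation of $a_j$ is minimal.

**Lemma 4.** *Let $\ell$ be prime, with $e=1$ if $\ell$ is odd and $e=2$ if $\ell=2$. Let $U=I+\ell^eZ$, where $Z$ is a matrix over $\mathbb Z_\ell$ of dimension at most $n$. Then a sequence $(xU^ky)_{k\ge0}$ is identically zero or has at most $2n-2$ zeros.*

*Proof.* By the binomial theorem,
$$xU^ky=\sum_jb_j\,k(k-1)\cdots(k-j+1),\qquad b_j=\frac{\ell^{ej}\,xZ^jy}{j!}.$$
Suppose that the sequence is nonzero, and let $v$ be the $\ell$-adic valuation. By the Cayley–Hamilton theorem, $v(xZ^jy)$ attains its minimum at some $j_0<n$. Scale $x$ to make this minimum $0$. Then $v(b_{j_0})\le e(n-1)$, while for all $j$
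$$v(b_j)\ge ej-\frac j{\ell-1}\ge\frac{ej}2.$$
So $b_j\to0$, and the last index $J$ minimising $v(b_j)$ is at most $2n-2$.

Divide the sum by $b_J$ and expand it in powers of $k$. The coefficients lie in $\mathbb Z_\ell$ and tend to $0$. Modulo $\ell$ the result is a monic polynomial of degree $J$. Strassmann's theorem gives the bound. □

**Theorem 3.** $K$-SDFA *are learnable through every insertion channel with $z=1$ and $2Kc\notin\mathbb Z$.*

*Proof.* Write $Kc=r/s$ in lowest terms. Then $s\ge3$, so $s$ is divisible by $4$ or by an odd prime, that is, by some $\ell^e$ as in lemma 4. For $a\in\Gamma$,
$$\frac{M_a}{tc}=I+\frac sr\,(KA_a).$$
Since $KA_a$ is an integer matrix and $\ell\nmid r$, lemma 4 applies to this matrix.

Let $\Gamma=\{a_1,\dots,a_{\sigma-1}\}$. A *sweep* is a string $a_1^{k_1}\cdots a_{\sigma-1}^{k_{\sigma-1}}$, and a *segment* is a concatenation of $n$ sweeps. Choose $h$ uniformly in $\{0,\dots,n-1\}$ and output
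$$w_0\,b\,w_1\,b\cdots b\,w_h,$$
where the $w_j$ are segments whose exponents are independent and uniform in $\{0,\dots,4\sigma n^3-1\}$. There are at most $\sigma n^2$ exponents, so the string has polynomial length. We show that this is a test.

If $u\mapsto xM_uy$ is nonzero, it is nonzero on some $u^*$ of length less than $n$. With probability $1/n$, the number $h$ equals the number of $b$'s in $u^*$. In that case $u^*$ has the displayed form, with exponents in $\{0,1\}$.

As in the Schwartz–Zippel lemma [Sch80], we treat one variable at a time. Replace the exponents of $u^*$ successively by the random ones. If the value is nonzero before a replacement, lemma 4 shows that it becomes zero with probability at most $2n/(4\sigma n^3)$. It therefore survives all replacements with probability at least $1/2$. So we have a test, and proposition 1 applies. □

## 5 Locks that resist insertions

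The integrality conditions in theorems 2 and 3 might seem to be artefacts of the proofs. For insertion channels of low rate they are exactly the right conditions.

**Theorem 4.** *Let $\sigma\ge3$ and $K\ge2$, and fix an insertion channel with $i<1/4$. Then* $K$-SDFA *are learnable through it if and only if*
$$z=0\ \text{ and }\ Kc\notin\mathbb Z,\qquad\text{or}\qquad z=1\ \text{ and }\ 2Kc\notin\mathbb Z.$$
*In all other cases $2^{\Omega(n)}$ noisy queries are necessary.*

By (1), a loop of weight $-c$ cancels an insertion, and a loop of weight $-2c$ reverses its sign. Probabilities cannot be negative, so we place these weights in the difference of two automata.

Let $D$ be a $K$-SDFA in which every state can stop. A *signed lock* over $D$ is a partial deterministic automaton with a sign $\pm1$ on each transition and the following properties.

- Each of its states lies over a state of $D$, compatibly with the initial states and the transitions.
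- It has one *terminal* state, which has no outgoing transitions. In the state of $D$ below it, two designated letters $a,b$ have positive probability.

Let $B_x$ be the matrix of the lock for the letter $x$. Each transition has as weight its probability in $D$, multiplied by its sign. Put $N_x=c_xI+B_x$, and identify states with unit row vectors. A string *opens* the lock if, for one of its prefixes $y$, the vector $q_0N_y$ has a nonzero terminal coordinate, $q_0$ being the initial state.

We now define a $K$-SDFA $D'$. It behaves as $D$ while recording the state of the lock and the product $s$ of the signs met. In the terminal state it adds $s/K$ to the probability of $a$ and subtracts $s/K$ from that of $b$. After any letter for which the lock has no transition, it continues in $D$. It needs two states per state of the lock, besides those of $D$.

**Lemma 5.** *If $u$ does not open the lock, then $\tilde p_{D'}(u)=\tilde p_D(u)$.*

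*Proof.* By induction on the length of strings, $p_{D'}-p_D$ is represented on the states of the lock and of $D$ by
$$(q_0,\ 0),\qquad\begin{pmatrix}B_x&H_x\\0&A^D_x\end{pmatrix},\qquad\begin{pmatrix}0\\ \beta^D\end{pmatrix}.$$
Here $H_a$ and $H_b$ have a single nonzero entry, $1/K$ and $-1/K$ respectively, from the terminal state to the corresponding successor in $D$. The other $H_x$ are zero. Apply (1). While the terminal coordinate stays zero, so does the second block of coordinates. □

*Proof (of theorem 4).* The positive cases are theorem 2, with $K'=1$, and theorem 3. The case $i=0$ is theorem 1. Three cases with $c>0$ remain. In each we choose uniformly among at least $2^m$ different targets with $O(m)$ states, and apply lemma 2 with $\eta=2^{-m}$.

*Case $z\ge2$.* Take distinct $a,b\notin\Gamma$, and let the target emit a secret $w\in\{a,b\}^m$ with probability $1$. The answer to $u$ is $0$ unless erasing the letters of $\Gamma$ from $u$ leaves $w$. Take $g=0$.

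*Case $z=1$ and $2Kc\in\mathbb Z$.* Let $b\notin\Gamma$ and $a\in\Gamma$. We have $1/K\le2c$. Also $c<1/6$, because $|\Gamma|\ge2$ and $i<1/4$.

Let $D$ have an initial state $q$ and a second state $r$. From both, $a$ has probability $2c$ and leads to $r$. The letter $b$ leads to $q$, with probability $2/K$ from $q$ and $1/K$ from $r$. The remaining probability, which is positive, goes to stopping.

For $w\in\{0,1\}^m$, the lock has states $q_0,\dots,q_m$ over $q$ and $r_0,\dots,r_{m-1}$ over $r$. The terminal state is $q_m$. For $j<m$:

- $a$ leads from $q_j$ and from $r_j$ to $r_j$, with sign $-1$;
- $b$ leads from $r_j$ to $q_{j+1}$, with sign $+1$;
- if $w_{j+1}=0$, then $b$ also leads from $q_j$ to $q_{j+1}$, with sign $+1$.

Thus $q_jN_a=c(q_j-2r_j)$ and $r_jN_a=-c\,r_j$. It follows that
$$q_jN_a^kN_b=\frac{2c^k}K\bigl(\mathbf 1_{w_{j+1}=0}-\mathbf 1_{k\text{ odd}}\bigr)\,q_{j+1},$$
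which is nonzero exactly when $k\equiv w_{j+1}\pmod 2$. All other letters act as $cI$. To open the lock, a string must contain at least $m$ letters $b$, and the parities of the numbers of $a$'s in the stretches before the first $m$ of them must spell $w$. So it opens the lock for at most one $w$.

The shortest prefix after which $D'$ and $D$ predict the next letter differently is $a^{w_1}b\cdots a^{w_m}b$. Hence the targets are distinct. By lemma 5 we can take $g=\tilde p_D$.

*Case $z=0$ and $Kc\in\mathbb Z$.* Choose a set $\Sigma_0$ of three letters, two of which serve as the designated letters. Let $D$ have one state, which emits each letter of $\Sigma_0$ with probability $c<1/9$ and otherwise stops.

Let $w\in\Sigma_0^m$ have no two equal adjacent letters. There are at least $2^m$ choices. The lock has states $q_0,\dots,q_m$, the last being terminal. For $j<m$, the letter $w_{j+1}$ leads from $q_j$ to $q_{j+1}$ with sign $+1$, and the other two letters of $\Sigma_0$ loop with sign $-1$. For $x\in\Sigma_0$ this gives
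$$q_jN_x=\begin{cases}c\,(q_j+q_{j+1})&\text{if }x=w_{j+1},\\0&\text{otherwise.}\end{cases}$$
Letters outside $\Sigma_0$ act as $cI$. Once they are erased, a string that opens the lock has a prefix in $w_1^+w_2^+\cdots w_m^+$. Its first $m$ runs therefore determine $w$.

The shortest prefix after which $D'$ and $D$ differ is $w$, so the targets are distinct. Again take $g=\tilde p_D$. □

Every rational $c$ makes $Kc$ an integer for some $K\ge2$. Together with theorem 2, this shows that for unrestricted probabilities heavy noise helps where light noise does not.

**Corollary 1.** *Let $\sigma\ge3$. Through the insertion channel with $\Gamma=\Sigma$, the class of all* SDFA *is not learnable if $i<1/4$, and is learnable if $i\ge\sigma/(\sigma+1)$.*

## 6 Open questions and conclusions

Several cases are not decided by these results.

- Over two letters, with both insertable and $Kc$ a positive integer below $K$, we do not know whether deterministic automata can contain locks. The last construction needs three letters.
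- Corollary 1 leaves a range of insertion rates open. We also have no complete classification of channels that combine insertions with other errors.
- Our learners are randomised. It would be interesting to construct their test strings deterministically.

We have shown that edit noise can do the work of equivalence queries. Deletions and substitutions alone never do so. Insertions at any sufficiently small positive rate do so for all $K$-SDFA, provided that at most one letter is exempt from insertion.

The gain relies on exact answers. A learner that only sees samples could add the noise itself, and so obtains nothing from it.
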